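\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\s{{\mathbb S}}
\def\e{{\epsilon}}
\def\Ob{{\mathcal O}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{examples}[thm]{Examples}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\Large\bf Counting close neighbours in an arbitrary dataset:
query instability and Dirichlet eigenvalues}
\\[.6cm]
Claude. Autonomous unpublished manuscript
\\[.6cm]
\end{center}
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}

\begin{quote}
{\footnotesize\noindent
Pestov proved that if the query domain has the concentration property and the
dataset is weakly homogeneous, then a typical query has $\exp(c\e^2n)$ data
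points within $1+\e$ times its nearest neighbour distance, unless the whole
dataset is that close. We remove the homogeneity assumption and obtain the
optimal bound in terms of the concentration function. We then prove a growth law
valid for every dataset in every probability metric space: around most queries,
the number of data points in a ball grows with the radius at an exponential rate
given by the Dirichlet eigenvalue of balls. On the standard domains this
replaces $\e^2$ by $\e$ in the exponent. On spheres and Hamming cubes it gives
the exact exponent, which is attained by random datasets.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}

\begin{quote}{\footnotesize
Similarity search, dimensionality curse, concentration of measure,
Dirichlet eigenvalues, computational geometry}
\end{quote}
\vskip .4cm
\hrule
\vskip 1cm

\section{Introduction}

One symptom of the dimensionality curse is that a query point tends to have many
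data points almost as close to it as its nearest neighbour. Beyer, Goldstein,
Ramakrishnan and Shaft \cite{BGRS} established this for randomly drawn data, and
their probabilistic assumptions have since been refined \cite{DK,Gi}. Random
data are also the setting of later lower bounds for indexing schemes, see
\cite{P2}.

For a dataset $X$ that is given rather than sampled, the basic result is due to
Pestov \cite{P}. Let $\alpha$ be the concentration function of the query domain,
$M$ the median distance from a query to $X$, and $N_\e(q)$ the number of data
points closer to the query $q$ than $1+\e$ times its distance to $X$. Under a
homogeneity assumption on $X$, Theorem 5.1 of \cite{P} states that
\begin{equation}\label{pestov}
N_\e(q)\geq\min\left\{|X|,\
\left\lceil\tfrac12\,\alpha(\e M/6)^{-1/2}\right\rceil\right\}
\end{equation}
outside a set of measure $3\alpha(\e M/6)$. In dimension $n$ the second term is
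typically $\exp(c\e^2n)$. The case without homogeneity is left open there, and
the estimate is not claimed to be optimal.

We first settle both points. For any dataset, either one fixed data point is an
approximate nearest neighbour of almost all queries, or most queries have at
least about $1/\alpha(\e M)$ approximate nearest neighbours
(Theorem \ref{conc}). The power of $\alpha$ cannot be raised.

To go further one needs a finer invariant than $\alpha$. Our main result,
Theorem \ref{main}, uses the Dirichlet eigenvalue $\lambda(R)$ of the balls of
radius $R$. Write $N(q,r)$ for the number of data points within distance $r$ of
$q$. On a Riemannian domain the theorem says that for every dataset and all
$r<R$,
\[
N(q,R)\geq\exp\left((2-o(1))\sqrt{\lambda(R)}\,(R-r)\right)N(q,r)
\]
as the exponent tends to infinity, apart from an exponentially small set of
queries. The bounds are explicit and do not involve $|X|$. In a general metric
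space the same holds with $1$ in place of $2$, and there is a version for random
walks which covers graphs.

As a result the exponent of $N_\e$ is of order $\e n$ on the standard domains,
as soon as the nearest neighbour is appreciably closer than any fixed data
point. On spheres and Hamming cubes we find the exact exponent
(Theorem \ref{exact}), and on spheres we characterise the continuous limits of
$\frac1n\log N(q,r)$ (Theorem \ref{profile}). For example, in the Hamming cube
with $M=1/4$ and $\e=1/10$, the bound (\ref{pestov}) is about $e^{0.00002n}$,
while the true minimum over datasets is about $e^{0.026n}$.

The closest work we know of concerns Gaussian fields. For a centred field with
variances at most $1$ and expected maximum $g\to\infty$, Theorem 1.1 of
Chatterjee, Dembo and Ding \cite{CDD} and a union bound yield at least
$\exp((1-\tau^2-o(1))g^2/2)$ values above $\tau g$, for $0<\tau<1$. Corollary
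\ref{lsi} extends this formula to distance functions on Riemannian domains with
a logarithmic Sobolev inequality. Their proof splits the field into two
independent copies. We expect that it can be adapted to give the exponent on
spheres, but no such splitting is available on a general domain. See \cite{DEZ}
for nearly orthogonal near-maximisers, and \cite{Ota,Shen} for recent upper
bounds on sets of near-maximisers. In the Hamming cube, the distances from a
random point to a linear code with good dual properties are studied in
\cite{Baz}; we assume nothing about the code.

Our tools are classical. The rate $2\sqrt\lambda$ is the one in Brooks'
inequality for volume growth \cite{Br}, and we transfer it from volume to an
arbitrary dataset by the IMS localisation formula \cite[Ch.~3]{CFKS}. The
exceptional set is estimated in the manner of Gromov and Milman \cite{GrM} and
Agmon \cite{Ag}. A consequence for index structures is described in the
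Conclusion.

\section{Workloads and neighbour counts}

We use the model of \cite{P}. A {\it workload} $(\Omega,d,\mu,X)$ consists of a
separable metric space $(\Omega,d)$, a Borel probability measure $\mu$ on it,
and a finite non-empty set $X\subseteq\Omega$. For $A\subseteq\Omega$ let $d_A$
be the distance to $A$ and $\Ob_t(A)=\{d_A<t\}$. For a point $x$ we write $d_x$
and $\Ob_t(x)$. The two counts of interest are
\begin{align*}
N(q,r)&=|\{x\in X\colon d(q,x)\leq r\}|,\\
N_\e(q)&=|\{x\in X\colon d(q,x)<(1+\e)d_X(q)\}|.
\end{align*}

Throughout, $M$ is a median of $d_X$, so that $\{d_X\leq M\}$ and
$\{d_X\geq M\}$ both have measure at least $1/2$. For $x\in X$ let $R_x$ be the
largest radius with $\mu(\Ob_{R_x}(x))\leq1/2$. Then
$\mu\{d_x\leq R_x\}\geq1/2$ and $R_x\geq M$. In \cite{P} the dataset is called
{\it weakly $t$-homogeneous} if all $R_x$ lie in an interval of length less
than $t$, and (\ref{pestov}) assumes this with $t=\e M/6$ and $0<\e<1$.

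Put
\[
\Delta=\min_{x\in X}R_x-M,\qquad H_\delta=\{x\in X\colon R_x\leq M+\delta\}.
\]
Borrowing a word from \cite{RNI}, we call the elements of $H_\delta$ the
{\it $\delta$-hubs}. There are none if and only if $\Delta>\delta$.

\section{Concentration and leaky sets}

For $t>0$ the {\it concentration function} $\alpha(t)$ is the supremum of
$1-\mu(\Ob_t(A))$ over Borel sets with $\mu(A)\geq1/2$, and $\alpha(0)=1/2$. We
use two standard consequences of the definition \cite{L,P}:
\begin{gather}
\mu(A)>\alpha(t)\ \Longrightarrow\ \mu(\Ob_t(A))>1/2,\label{half}\\
f\text{ is 1-Lipschitz},\ \mu\{f\leq c\}\geq1/2\ \Longrightarrow\
\mu\{f\geq c+t\}\leq\alpha(t).\label{lip}
\end{gather}
Spaces $\Omega_n$ form a {\it normal L\'evy family} if
$\alpha_{\Omega_n}(t)\leq C_1e^{-C_2t^2n}$ with fixed $C_1,C_2>0$. Spheres and
Hamming cubes are examples.

The {\it slope} of a Lipschitz function $w$ is
\[
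|\nabla w|(q)=\limsup_{q'\to q}\frac{|w(q')-w(q)|}{d(q,q')},
\]
taken to be $0$ at isolated points. We write $\|\cdot\|$ for the norm of
$L^2(\mu)$. We treat three settings in parallel, each with a {\it step}
$\sigma\geq0$.
\begin{itemize}
\item[(M)] $\Omega$ is arbitrary, and $\sigma=0$.
\item[(R)] $\Omega$ is a compact connected Riemannian manifold with its geodesic
distance, or a Euclidean convex body; $\mu$ is absolutely continuous; and
$\sigma=0$. Here Lipschitz functions are differentiable almost everywhere, and
the slope is the length of the gradient.
\item[(W)] $\Omega$ is arbitrary, $\sigma>0$, and we are given a symmetric
probability measure $J$ on $\Omega\times\Omega$ with marginals $\mu$, carried by
the pairs at distance at most $\sigma$. This is one step of a reversible random
walk. We abbreviate $w(q),w(q')$ to $w,w'$.
\end{itemize}

\begin{defin}
A {\it test function} for $U\subseteq\Omega$ is a bounded non-negative Lipschitz
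function vanishing off $U$. For $a>0$, the set $U$ is {\it $a$-leaky} if every
test function $w$ for $U$ satisfies
\[
a\|w\|\leq\|\nabla w\|\quad\text{in (M), (R)},\qquad
\cosh(a\sigma)\iint ww'\,dJ\leq\|w\|^2\quad\text{in (W)}.
\]
\end{defin}

In (M) and (R) this says that the Dirichlet eigenvalue of $U$ is at least $a^2$.
For walks we shall use the inequality
\begin{equation}\label{sinh}
\sinh^2y+\sinh^2z-2\cosh\tau\,\sinh y\,\sinh z\leq\sinh^2\tau
\end{equation}
for $y,z\geq0$ with $|y-z|\leq\tau$. It is an identity when $\tau=|y-z|$, and
increasing $\tau$ only weakens it.

The next fact is a version of the principle that an eigenvalue bound implies
concentration \cite{GrM,AM}.

\begin{prop}\label{thin}
If $U$ is $a$-leaky and $s>0$, then
\[
\mu\{q\colon\Ob_s(q)\subseteq U\}\leq8e^{3a\sigma-2as}.
\]
\end{prop}

\begin{proof}
We may assume $s>\sigma$. The constant function $1$ shows that $U\neq\Omega$.
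Let $h$ be the distance to $\Omega\setminus U$, so that the set in question is
$A=\{h\geq s\}$. Fix $0<t<s-\sigma$ and take the test function
$w=\sinh(a\min\{h,t\})$.

In (M) and (R) we have $|\nabla w|^2\leq a^2(w^2+1)$ everywhere, while on $A$
the slope vanishes and $w=\sinh(at)$. Hence
\[
0\leq\int(|\nabla w|^2-a^2w^2)\,d\mu\leq a^2-a^2\sinh^2(at)\,\mu(A).
\]

In (W) the function $D=w^2+w'^2-2\cosh(a\sigma)ww'$ has non-negative integral
against $J$. By (\ref{sinh}), $D\leq\sinh^2(a\sigma)$ almost everywhere. If
$q\in A$ and $d(q,q')\leq\sigma$, then $w=w'=\sinh(at)$ and
$D=-4\sinh^2(a\sigma/2)\sinh^2(at)$. Therefore
$\mu(A)\sinh^2(at)\leq\cosh^2(a\sigma/2)$.

In every case
\[
\mu(A)\leq e^{a\sigma}\min\{1,\sinh^{-2}(at)\}
\leq2e^{a\sigma}\cosh^{-2}(at)\leq8e^{a\sigma-2at}.
\]
Let $t$ increase to $s-\sigma$.
\end{proof}

\section{Leaky sets and similarity workloads}

We begin with the grouping argument of \cite[Lemma 4.2]{P}, in the form we need.

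\begin{lemma}\label{group}
If $0<\delta\leq\Delta$, then $\alpha(\delta)>0$, and $X$ has at least
$\frac1{4\alpha(\delta)}-\frac12$ pairwise disjoint subsets $Y$ with
$\mu\{d_Y\leq M+\delta\}\geq1/2$.
\end{lemma}

\begin{proof}
Let $B_x=\{d_x\leq M\}$. Since $\Ob_\delta(B_x)\subseteq\Ob_{R_x}(x)$,
(\ref{half}) gives $\mu(B_x)\leq\alpha(\delta)$. The union of these balls has
measure at least $1/2$, so $\alpha(\delta)>0$. Run through $X$, and close a
group as soon as the union of its balls has measure greater than
$\alpha(\delta)$. That union then has measure at most $2\alpha(\delta)$, and the
balls left over at the end cover measure at most $\alpha(\delta)$. So the number
$k$ of groups satisfies $(2k+1)\alpha(\delta)\geq1/2$. Each group has the
required property by (\ref{half}).
\end{proof}

\begin{defin}\label{adm}
A rate $\beta>0$ is {\it admissible at radius $R$} if every ball $\Ob_R(x)$,
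$x\in X$, is $(\beta/2)$-leaky in the settings (R) and (W), or $\beta$-leaky in
the setting (M).
\end{defin}

A rate admissible at some radius is admissible at all smaller ones. If
$\lambda(R)>0$ is the least Dirichlet eigenvalue of these balls, then
$2\sqrt{\lambda(R)}$ is admissible in (R), and $\sqrt{\lambda(R)}$ in (M). The
following eigenvalue bounds are well known.

\begin{examples}\label{rates}
(1) On the unit sphere $\s^n$, $n\geq2$, with the geodesic distance, the rate
$\beta=(n-1)\cot R$ is admissible in (R) for $R<\pi/2$. Indeed, in polar
coordinates about $x$ the radial density of $\mu$ is proportional to
$\sin^{n-1}t$, and its logarithmic derivative is at least $\beta$ on $(0,R)$.
Integrating by parts, as in \cite{McK}, we get
\[
\beta\|w\|^2\leq-2\int w\,\partial_tw\,d\mu\leq2\|w\|\,\|\nabla w\|.
\]

(2) On $\{0,1\}^n$ with the normalised Hamming distance, let $J$ be uniform on
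ordered pairs of adjacent vertices, and $\sigma=1/n$. Then
$\beta=n\log\frac{1-R}R$ is admissible in (W) for $R<1/2$ (compare
\cite{FT,NS}). To see this, put $z=e^{\beta\sigma/2}>1$. If $q'$ is the endpoint
of an edge farther from $x$, then $2ww'\leq z^{-1}w^2+zw'^2$. A vertex $q$ is
the farther endpoint for a fraction $d_x(q)$ of its edges. So a test function
for $\Ob_R(x)$ satisfies
\[
\iint ww'\,dJ\leq\int\left(zd_x+z^{-1}(1-d_x)\right)w^2\,d\mu
\leq2\sqrt{R(1-R)}\,\|w\|^2,
\]
and $2\sqrt{R(1-R)}=1/\cosh(\beta\sigma/2)$.

(3) Suppose that $\mu$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{LS}
\int w^2\log\frac{w^2}{\|w\|^2}\,d\mu\leq\frac2K\|\nabla w\|^2
\end{equation}
for Lipschitz $w$. If $w$ vanishes off a set of measure at most $v$, the left
side is at least $\|w\|^2\log(1/v)$ by Jensen's inequality. Hence
$\sqrt{2K\log(1/v)}$ is admissible in (R) whenever all the balls $\Ob_R(x)$ have
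measure at most $v<1$.

By Herbst's argument \cite[Ch.~5]{L}, (\ref{LS}) implies
$\mu\{f\leq\int f\,d\mu-t\}\leq e^{-Kt^2/2}$ for 1-Lipschitz $f$, and
$\alpha(t)\leq e^{-Kt^2/8}$. So if $\int d_x\,d\mu\geq m$ for all $x\in X$, the
rate $K(m-R)$ is admissible in (R) for $R<m$. Half of this rate is admissible in
(M). One has $K\geq cn$ for $\s^n$, for $SO(n)$, and for tori and cubes with the
normalised Euclidean distance \cite[Ch.~5]{L}. The same holds for the Euclidean
ball ${\mathbb B}^n$, whose uniform measure is a projection of that of
$\s^{n+1}$.
\end{examples}

The next lemma is the main step. It says that the set of queries around which
the data grow too slowly is itself leaky.

\begin{lemma}\label{key}
Let $\beta$ be admissible at radius $R$, and let $0<\gamma<1$. Put
\[
a=\frac{\gamma\beta}2,\qquad b=\frac{(1-\gamma)\beta}2,\qquad
\theta=\gamma e^{-\beta\sigma},
\]
\[
f_x=\sinh\left(b\max\{R-d_x,0\}\right),\qquad u=\sum_{x\in X}f_x^2.
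\]
Then the set $U=\{q\colon N(q,R)<\theta u(q)\}$ is $a$-leaky.
\end{lemma}

\begin{proof}
Note that $a+b=\beta/2$ and $b\theta\leq b\gamma\leq a$. At a point of $U$ we
have $u>0$, hence $N(q,R)\geq1$, hence $u>1$. The functions
$p_x=f_x/\sqrt{\max\{u,1\}}$ are Lipschitz and satisfy $\sum p_x^2\leq1$. Near
any point of $U$ we have $p_x=f_x/\sqrt u$ and $\sum p_x^2=1$.

Let $w$ be a test function for $U$. Then $g_x=wp_x$ is a test function for
$\Ob_R(x)$, and $\sum g_x^2=w^2$. The slope of $f_x$ is zero where $d_x>R$, and
its square is at most $b^2(f_x^2+1)$ elsewhere. Thus
\begin{equation}\label{slope}
\sum_x|\nabla f_x|^2\leq b^2\left(u+N(\cdot,R)\right)\leq b^2(1+\theta)u
\quad\text{on }U.
\end{equation}

{\it Setting }(R). Almost everywhere on $U$ we have $\sum p_x\nabla p_x=0$, and
so
\[
\sum|\nabla g_x|^2=|\nabla w|^2+w^2\sum|\nabla p_x|^2,\qquad
\sum|\nabla f_x|^2=|\nabla\sqrt u|^2+u\sum|\nabla p_x|^2.
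\]
By (\ref{slope}), $\sum|\nabla g_x|^2\leq|\nabla w|^2+b^2(1+\theta)w^2$. This
also holds almost everywhere off $U$, where $\nabla g_x=p_x\nabla w$. The balls
are $(a+b)$-leaky, so
\[
(a+b)^2\|w\|^2\leq\sum\|\nabla g_x\|^2
\leq\|\nabla w\|^2+b^2(1+\theta)\|w\|^2.
\]
As $b^2\theta\leq ab$, it follows that $a\|w\|\leq\|\nabla w\|$.

{\it Setting }(M). On $U$ we have
\[
|\nabla\sqrt u|^2\leq\sum|\nabla f_x|^2,\qquad
\sqrt u\,|\nabla p_x|\leq|\nabla f_x|+p_x|\nabla\sqrt u|.
\]
With (\ref{slope}) this gives
$(\sum|\nabla p_x|^2)^{1/2}\leq2b\sqrt{1+\theta}\leq2b+a$ on $U$. Since
$|\nabla g_x|\leq p_x|\nabla w|+w|\nabla p_x|$ and $w$ vanishes off $U$, we get
$(\sum|\nabla g_x|^2)^{1/2}\leq|\nabla w|+(2b+a)w$ everywhere. The balls are
$(2a+2b)$-leaky, so
\[
(2a+2b)\|w\|\leq\left(\sum\|\nabla g_x\|^2\right)^{1/2}
\leq\|\nabla w\|+(2b+a)\|w\|,
\]
as required.

{\it Setting }(W). Let $q,q'\in U$ and $d(q,q')\leq\sigma$. Apply (\ref{sinh})
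with $\tau=b\sigma$ to $f_x,f_x'$ and sum over $x$. Only points within distance
$R$ of $q$ or $q'$ contribute, and there are at most $\theta(u+u')$ of them.
Therefore
\begin{equation}\label{angle}
2\cosh(b\sigma)\sum f_xf_x'\geq\left(1-\theta\sinh^2(b\sigma)\right)(u+u').
\end{equation}
From $\sinh y\leq ye^y$ and $b\leq\beta/2$ we obtain
\[
\theta\sinh(b\sigma)\cosh(\beta\sigma/2)\leq\gamma b\sigma\leq\sinh(a\sigma).
\]
By the addition formula for $\cosh((a+b)\sigma)$, this implies
\[
1-\theta\sinh^2(b\sigma)
\geq1-\frac{\sinh(a\sigma)\sinh(b\sigma)}{\cosh(\beta\sigma/2)}
=\frac{\cosh(a\sigma)\cosh(b\sigma)}{\cosh(\beta\sigma/2)}.
\]
Since $u+u'\geq2\sqrt{uu'}$, (\ref{angle}) now gives
$\sum p_xp_x'\geq\cosh(a\sigma)/\cosh(\beta\sigma/2)$. The balls are
$(\beta/2)$-leaky, so
\[
\|w\|^2=\sum\|g_x\|^2\geq\cosh(\beta\sigma/2)\iint ww'\sum p_xp_x'\,dJ
\geq\cosh(a\sigma)\iint ww'\,dJ.\qedhere
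\]
\end{proof}

\section{Query instability for arbitrary datasets}

Our first theorem uses only the concentration function.

\begin{thm}\label{conc}
Let $(\Omega,d,\mu,X)$ be any workload. Let $0<\e<1$, $0<\eta<\e M/4$ and
$\delta=\e M-4\eta$, and put
\[
k=\max\left\{|H_\delta|,\
\left\lceil\frac1{4\alpha(\min\{\delta,\Delta\})}-\frac12\right\rceil\right\}.
\]
Then $N_\e(q)\geq(1-2\alpha(\eta))k$ outside a set of measure at most
$2\alpha(\eta)$. Moreover, each $\delta$-hub $x$ satisfies
$d(q,x)<(1+\e)d_X(q)$ outside a set of measure at most $2\alpha(\eta)$.
\end{thm}

\begin{proof}
There are disjoint sets $Y_1,\dots,Y_k\subseteq X$ with
$\mu\{d_{Y_i}\leq M+\delta\}\geq1/2$: take either the single hubs or the groups
from Lemma \ref{group}. (If $\Delta=0$, the second term in the maximum is $0$.)
Let $Z(q)$ be the number of $i$ with $d_{Y_i}(q)\geq M+\delta+\eta$. By
(\ref{lip}), $\int Z\,d\mu\leq k\alpha(\eta)$. So the set
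$G=\{Z\leq2k\alpha(\eta)\}$ has measure at least $1/2$.

Outside a set of measure $2\alpha(\eta)$ we have both $q\in\Ob_\eta(G)$ and
$d_X(q)>M-\eta$. For such $q$, at least $(1-2\alpha(\eta))k$ of the sets $Y_i$
contain a point whose distance to $q$ is less than
\[
M+\delta+2\eta\leq(1+\e)(M-\eta)<(1+\e)d_X(q).
\]
The last assertion follows from the same inequalities and (\ref{lip}) applied
to $d_x$.
\end{proof}

\begin{remark}
Take $\eta=\e M/6$, so that $\delta=2\eta$, and let $X$ be weakly
$\eta$-homogeneous. Then $H_\delta=X$ or $\Delta>\eta$. Hence $k$ is at least
\[
k_0=\min\left\{|X|,\ \left\lceil\tfrac14\alpha(\eta)^{-1}-\tfrac12\right\rceil\right\}.
\]
Since $2\alpha(\eta)k_0<1$, we get $N_\e\geq k_0$ outside a set of measure
$2\alpha(\eta)$. This contains (\ref{pestov}) as soon as $\alpha(\eta)<1/6$.

A smaller $\eta$ gives more. If there are no $\delta$-hubs and
$\alpha(t)=e^{-Ct^2n}$, the exponent $C\e^2M^2n/72$ of (\ref{pestov}) becomes
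$C(\e M-4\eta)^2n$. Hubs are a real exception: if $X$ consists of the centre of
${\mathbb B}^n$ and polynomially many boundary points, then $N_\e=1$ for most
queries when $1+\e<\sqrt2$ and $n$ is large.
\end{remark}

Here is the main result. It holds in each of the settings (M), (R) and (W), and
it assumes neither homogeneity nor concentration.

\begin{thm}\label{main}
Let $(\Omega,d,\mu,X)$ be any workload, and let $\beta$ be admissible at radius
$R$. Let $0\leq r<R$ and $0<\gamma<1/3$, and put $L=\beta(R-r)$. Then
\[
N(q,R)\geq\frac\gamma8\,e^{(1-3\gamma)L-\beta\sigma}\,N(q,r)
\]
for all $q$ outside a set of measure at most $8e^{\beta\sigma-\gamma^2L}$.
\end{thm}

\begin{proof}
Let $C=\frac\gamma8e^{(1-3\gamma)L-\beta\sigma}$. There is nothing to prove
unless $C>1$. Put $s=\gamma(R-r)$, and let $a,b,\theta,f_x,u,U$ be as in Lemma
\ref{key} for the radius $R-s$. Put $y=b(R-r-2s)$. Then
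\[
2y=(1-\gamma)(1-2\gamma)L\geq(1-3\gamma)L,
\]
so $1<C\leq\theta e^{2y}/8$. In particular $e^{2y}>8$, whence
$\sinh^2y\geq e^{2y}/4-1/2\geq e^{2y}/8$ and $C\leq\theta\sinh^2y$.

Suppose that $N(q,R)<CN(q,r)$, and let $d(q,q')<s$. Every $x\in X$ within
distance $r$ of $q$ has $f_x(q')\geq\sinh y$. Consequently
\[
N(q',R-s)\leq N(q,R)<\theta N(q,r)\sinh^2y\leq\theta u(q').
\]
Thus $\Ob_s(q)\subseteq U$. By Lemma \ref{key} and Proposition \ref{thin}, such
points $q$ form a set of measure at most $8e^{3a\sigma-2as}$. Finally,
$2as=\gamma^2L$ and $3a\leq\beta$.
\end{proof}

\begin{corol}
Let $0<\e<1$, $0<\eta<\e M/3$ and $0<\gamma<1/3$. Let $\beta$ be admissible at
radius $(1+\e)M$, and put $L=\beta(\e M-3\eta)$. Then
\[
N_\e(q)\geq\frac\gamma8\,e^{(1-3\gamma)L-\beta\sigma}
\]
outside a set of measure at most $2\alpha(\eta)+8e^{\beta\sigma-\gamma^2L}$.
\end{corol}

\begin{proof}
Apply Theorem \ref{main} with $r=M+\eta$ and $R=(1+\e)M-2\eta$. By (\ref{lip}),
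$|d_X(q)-M|<\eta$ outside a set of measure $2\alpha(\eta)$. For such $q$ we have
$N(q,r)\geq1$ and $R<(1+\e)d_X(q)$.
\end{proof}

\subsection*{Asymptotic results}
Consider workloads $(\Omega_n,d_n,\mu_n,X_n)$ with medians $M_n$ and steps
$\sigma_n\to0$. From now on $M$ denotes the limit of $M_n$. We say that a
statement holds for {\it typical} queries if there is $c>0$ such that, for all
large $n$, it fails on a set of measure at most $e^{-cn}$.

Let $\psi\colon[r_0,r_1]\to[0,\infty)$ be non-increasing, with $r_0>0$. Call
$\psi$ a {\it rate function} if, for each $R$ with $\psi(R)>0$, there are rates
$\beta_n$ admissible at radius $R$ with $\beta_n/n\to\psi(R)$.

\begin{corol}\label{asym}
Let $\psi$ be a rate function on $[r_0,r_1]$, and let $\eta>0$.
\begin{enumerate}
\item Typical queries satisfy, simultaneously for all $r_0\leq r\leq R\leq r_1$,
\[
N(q,R)\geq\exp\left(n\int_r^R\psi(t)\,dt-\eta n\right)N(q,r).
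\]
\item If the domains form a normal L\'evy family, $M_n\to M$ and
$[r_0,r_1]=[M,(1+\e)M]$, then typical queries satisfy
\[
N_\e(q)\geq\exp\left(n\int_M^{(1+\e)M}\psi(t)\,dt-\eta n\right).
\]
\end{enumerate}
\end{corol}

\begin{proof}
Cut $[r_0,r_1]$ into finitely many intervals $[t-\ell,t]$ of equal length
$\ell$. Typical queries satisfy
\[
N(q,t)\geq\exp\left((1-3\gamma)n\ell\psi(t)-o(n)\right)N(q,t-\ell)
\]
for each of them. This is Theorem \ref{main} if $\psi(t)>0$, and is trivial
otherwise. Multiply over the intervals contained in $[r,R]$. As $\psi$ is
monotone, the corresponding sum of the numbers $\ell\psi(t)$ is at least
$\int_r^R\psi-3\ell\psi(r_0)$. Choosing $\ell$ and $\gamma$ small gives (1).

For fixed $t>0$, typical queries have $|d_X(q)-M|<t$ by (\ref{lip}). So (2)
follows from (1), with $\eta/2$ in place of $\eta$, on taking $r=M+t$ and
$R=(1+\e)(M-t)$ for small $t$.
\end{proof}

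Example \ref{rates}(3) supplies the rate function $\kappa(m-R)$ in the next
statement.

\begin{corol}\label{lsi}
Let the domains be as in {\rm(R)} and satisfy {\rm(\ref{LS})} with
$K=\kappa n$. Suppose that $M_n\to M>0$, and that
$\int d_x\,d\mu_n\geq m\geq(1+\e)M$ for all $x\in X_n$. Then for every $\eta>0$
typical queries satisfy
\[
N_\e(q)\geq\exp\left(\kappa n\left(\e M(m-M)-\tfrac12\e^2M^2\right)-\eta n\right).
\]
For arbitrary metric domains the same holds with $\kappa/2$ in place of $\kappa$
in this bound.\qed
\end{corol}

Now let $\Omega_n$ be the sphere or the Hamming cube of Examples \ref{rates},
and let $V_n(r)$ be the measure of a closed ball of radius $r$. For the sphere
put $\rho=\pi/2$ and $\phi(r)=\log\sin r$. For the cube put $\rho=1/2$ and
$\phi(r)=-r\log r-(1-r)\log(1-r)-\log2$. These formulas apply for $0<r\leq\rho$,
and we set $\phi(r)=0$ for $r>\rho$. It is standard that
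$\frac1n\log V_n\to\phi$ uniformly on compact subsets of $(0,\infty)$.

By Examples \ref{rates}, the derivative $\phi'$ is a rate function for every
sequence of datasets. Corollary \ref{asym}(1) therefore says that, around a
typical query, the density $N(q,r)/V_n(r)$ is non-decreasing in $r\geq r_0$ up
to a factor $e^{\eta n}$.

\begin{thm}\label{exact}
Let $\Omega_n$ be the spheres or the Hamming cubes, $0<M<\rho$ and $\e>0$. Put
$E=\phi((1+\e)M)-\phi(M)$.
\begin{enumerate}
\item For any datasets with $M_n\to M$ and any $\eta>0$, typical queries satisfy
$N_\e(q)\geq e^{(E-\eta)n}$.
\item There are datasets with $M_n\to M$ for which $\frac1n\log N_\e\to E$ in
measure.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is Corollary \ref{asym}(2). For (2), observe that
$\lceil n/V_n(r)\rceil$ independent uniform points miss a given ball of radius
$r$ with probability at most $e^{-n}$. By Fubini's theorem, some such sample
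$Y=Y_n(r)$ satisfies
\begin{equation}\label{cover}
|Y|\leq2n/V_n(r),\qquad\mu_n\{d_Y>r\}\leq e^{-n}.
\end{equation}
Take $X_n=Y_n(M)$. For each $r>0$,
\[
\int N(q,r)\,d\mu_n=|X_n|V_n(r)\leq e^{n(\phi(r)-\phi(M))+o(n)}.
\]
This tends to $0$ for $r<M$, so $M_n\to M$. Outside a set of measure $e^{-n}$ we
have $N_\e(q)\leq N(q,(1+\e)M)$. Markov's inequality now gives the upper bound,
and (1) gives the lower one.
\end{proof}

\begin{remark}
This also shows that the power of $\alpha$ in Theorem \ref{conc} is optimal. On
the sphere $\alpha(t)=V_n(\pi/2-t)$ by L\'evy's isoperimetric inequality, and
$R_x=\pi/2$ for every $x$. If $(1+\e)M<\pi/2$, the datasets just constructed
have no $\e M$-hubs for large $n$. As $(1+\e)M$ increases to $\pi/2$, the
exponent $E$ and the number $-\log\cos(\e M)=-\lim\frac1n\log\alpha(\e M)$ have
the same positive limit. So no lower bound of the form $\alpha(\e M)^{-1-c}$
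with $c>0$ holds for all hub-free workloads.
\end{remark}

On spheres, the growth law is the only constraint on a continuous limiting
distribution of distances.

\begin{thm}\label{profile}
Let $0<M<\pi/2$, and let $S\colon[M,\pi/2]\to[0,\infty)$ be continuous. The
following are equivalent.
\begin{enumerate}
\item There are datasets $X_n\subset\s^n$ with $M_n\to M$ such that
$\frac1n\log N(\cdot,r)\to S(r)$ in measure for every $r\in(M,\pi/2)$.
\item The function $S(r)-\log\sin r$ is non-decreasing.
\end{enumerate}
\end{thm}

\begin{proof}
Corollary \ref{asym}(1) shows that (1) implies (2). Assume (2), and let
$r_j=M+j(\pi/2-M)/n$ for $0\leq j\leq n$. Replace each point of the set
$Y_n(r_j)$ from (\ref{cover}) by $\lceil e^{nS(r_j)}\rceil$ distinct points
within distance $1/n$ of it. Call the result the $j$-th layer, and let $X_n$ be
the union of the layers.

Fix $r,t>0$ with $r+t<\pi/2$. The queries within distance $r$ of some layer with
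$r_j>r+t$ have measure at most
\[
2n(n+1)\,V_n(r+1/n)/V_n(r+t)\longrightarrow0.
\]
When $r+t<M$ this covers all layers. Also $d_X\leq M+1/n$ outside a set of
measure $e^{-n}$. Hence $M_n\to M$.

Now let $r>M$. By (2), the layers with $r_j\leq r+t$ have at most
$e^{n(S(r+t)-\phi(r+t))+o(n)}$ points in total, and each point contributes
$V_n(r)$ to the mean of $N(\cdot,r)$. Markov's inequality, with $t$ arbitrarily
small, gives $\frac1n\log N(\cdot,r)\leq S(r)+o(1)$ in measure. In the other
direction, take the largest $r_j\leq r-1/n$. Then $N(q,r)\geq e^{nS(r_j)}$
outside a set of measure $e^{-n}$, and $S(r_j)\to S(r)$.
\end{proof}

\begin{example}\label{sup}
The factor $2$ separating (M) from (R) in Definition \ref{adm} cannot be
dropped. Let $\Omega=(\R/4\Z)^n$ with the supremum distance and the uniform
measure, and let $X$ be the set of integer points. For $R<1$ and a test function
$w$ for $\Ob_R(x)$, integration by parts gives
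\[
n\|w\|^2=-2\int w(q)\sum_i(q_i-x_i)\,\partial_iw(q)\,d\mu(q)
\leq2R\|w\|\,\|\nabla w\|.
\]
So $\beta=n/(2R)$ is admissible in (M). For $1/2<r<1$, each coordinate of $q$
has two integers within distance $r$ with probability $2r-1$, and one otherwise.
Hence $\frac1n\log N(\cdot,r)\to(2r-1)\log2$ in measure. The true growth rate is
$2n\log2$, which is less than $2\beta$ for $1/2<R\leq0.7$. It is also less than
the rate $n/R$ at which the volume of balls grows. Thus the monotonicity of
density found on spheres and Hamming cubes fails for general norms.
\end{example}

\section{Conclusion}

The number of close neighbours of a typical query is bounded below by the
geometry of the domain, however the data are arranged. The concentration
function gives an exponent quadratic in $\e$, and the eigenvalues of balls give
one linear in $\e$. We have determined the exact exponent only for spheres and
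Hamming cubes. It remains open for tori and orthogonal groups. So does the best
multiple of $\sqrt{\lambda(R)}$ in a general metric space, which lies between
$1$ and $2\log2$ by Theorem \ref{main} and Example \ref{sup}.

Our bounds concern the size of the answer to a range query, and not the time
needed to find a single approximate neighbour. They also show that clustering
the data does not remove the effect. The proof of Theorem \ref{main} uses
nothing about a data point $x$ except that $d_x$ is non-negative and
1-Lipschitz. The theorem therefore holds for the blocks $A$ of any partition of
$X$, with $\Ob_R(A)$ in place of $\Ob_R(x)$ and with $N$ counting the blocks
that meet the ball. Suppose that a Riemannian domain satisfies (\ref{LS}), that
its balls of radius $R$ have measure at most $v<1$, and that each block has at
most $v^{-1/2}$ points. By Example \ref{rates}(3), the rate $\sqrt{K\log(1/v)}$
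is then admissible for the blocks. So an index that stores each point in one
block must open exponentially many blocks, even when the blocks are
exponentially large.

\end{document}
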